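\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The energy cost of avoiding disorder chaos\\ in the spherical mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much energy must be given up to avoid disorder chaos in the spherical model with a finite mixture of even or odd interactions and any external field. Retain a fraction $t<1$ of the variance of the disorder and rotate the rest through $k$ independent directions. The highest energy that can be maintained by a configuration depending continuously on the rotation tends to an explicit value $\cE(t)$, as the dimension and then $k$ go to infinity. No modulus of continuity is assumed. Whenever the algorithmic threshold is below the ground state energy, $\cE$ equals that threshold up to a critical $t_c\in(0,1)$, increases strictly afterwards, and misses the ground state energy by an amount of order $1-t$. The value $\cE(t)$ is also the exact limit of algorithms that are Lipschitz in the disorder but may process its retained part arbitrarily.
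\end{abstract}

\section{Introduction and main results}

A spin glass is chaotic in disorder if a slight change of its couplings replaces the relevant configurations by unrelated ones. For even mean-field models with Ising spins this was proved by Chatterjee \cite{Cha} and, with an external field, by Chen \cite{Chen}. Chen, Hsieh, Hwang and Sheu \cite{CHHS} treated even spherical models. They showed that two systems whose disorders have correlation $t\in(0,1)$ pay an extensive free energy unless their overlap takes one particular value. Chen and Sen \cite{CS} obtained the analogue for ground states, and Eldan \cite{Eld} gave an approach to chaos that allows odd interactions.

These theorems say that the best configuration jumps. They leave open how good a configuration can be if it is not allowed to jump. In physics, questions of this kind go by the name of state following \cite{BFP}. Gamarnik, Jagannath and Wein \cite{GJ,GJW} combined chaos with an overlap gap to keep stable algorithms away from the ground state of certain even models. Huang and Sellke \cite{HS1,HS2} then found the sharp level, $\ALG$, for algorithms that are Lipschitz in all of the disorder. Their result corresponds to $t=0$, where the whole disorder may be renewed, and it relies on concentration of overlaps, which is a quantitative form of stability. To our knowledge, the sharp level was not known for the partial perturbations $0<t<1$ of the chaos problem.

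The purpose of this paper is to compute that level for every $t$, assuming continuity alone. A merely continuous selection need not have concentrated overlaps, so we replace the two-system Guerra bound of \cite{CHHS} and the overlap trees of \cite{HS1,HS2} by a topological argument. The answer joins the Crisanti--Sommers formula on an inner ball to an algorithmic formula outside it.

We turn to the precise statements. Fix $h\in\R$ and a nonzero polynomial $\xi(x)=\sum_{p=2}^P\gamma_p^2x^p$. Let $S_N$ and $B_N$ be the sphere and the closed ball of radius $\sqrt N$ in $\R^N$, and let $M=N^2+\dots+N^P$. For couplings $g\in\R^M$ and $\s\in\R^N$, put
\[
X_N(g,\s)=\sum_{p=2}^P\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
and $H_N(g,\s)=X_N(g,\s)+h\sum_i\sigma_i$. Our convention is to maximize $H_N$. If $g$ is standard Gaussian, $X_N$ has covariance $N\xi(R(\s^1,\s^2))$, where $R(\s^1,\s^2)=\s^1\cdot\s^2/N$.

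For $t,u\in[0,1]$, let $\GS_t(u)$ be the limit in probability of the maximum of $N^{-1}H_N(\sqrt t\,g,\s)$ over $|\s|^2=uN$. After rescaling, \cite[Theorem 1]{CS} states that
\begin{equation}\label{CS}
\GS_t(u)=\inf_L\frac12\Bigl(h^2L(0)+\int_0^u\Bigl(\frac1L+t\xi''L\Bigr)dq\Bigr).
\end{equation}
The infimum is over positive, continuous, nonincreasing and concave functions $L$ on $[0,u]$, and it is attained if $tu>0$. The ground state energy is $\GS=\GS_1(1)$. The algorithmic threshold \cite[Corollary 1.8]{HS2} is
\begin{equation}\label{ALG}
\ALG=\sqrt{q_*\bigl(h^2+\xi'(q_*)\bigr)}+\int_{q_*}^1\sqrt{\xi''}\,dq,
\end{equation}
where $q_*$ is the largest $q\in[0,1]$ with $q\xi''(q)\le h^2+\xi'(q)$.

Let $g^0,\dots,g^k$ be independent standard Gaussian vectors in $\R^M$. For $\theta$ in the unit sphere $\mathbb S^{k-1}$, set
\[
g_\theta=\sqrt t\,g^0+\sqrt{1-t}\sum_{j=1}^k\theta_jg^j .
\]
Each $g_\theta$ is standard Gaussian, and two orthogonal values of $\theta$ give the pair of systems studied in \cite{CHHS}. The highest energy that can be maintained without jumps is
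\[
E_{N,k}(t)=\sup_{\s(\cdot)}\ \min_{\theta\in\mathbb S^{k-1}}\frac1NH_N\bigl(g_\theta,\s(\theta)\bigr),
\]
where the supremum is over all continuous maps $\s:\mathbb S^{k-1}\to S_N$. The map may be chosen with full knowledge of $g^0,\dots,g^k$. Define $\bar E_{N,k}(t)$ in the same way with $B_N$ in place of $S_N$.

To describe the limit, let $v=v_t(u)$ be the largest $q\in[u,1]$ such that $(q-u)\xi''(q)\le\xi'(q)-t\xi'(u)$, and set
\begin{align}
A_t(u)&=\sqrt{(v-u)\bigl(\xi'(v)-t\xi'(u)\bigr)}+\int_v^1\sqrt{\xi''}\,dq,\notag\\
\cE(t)&=\max_{0\le u\le1}\bigl(\GS_t(u)+A_t(u)\bigr).\label{E}
\end{align}

\begin{Theorem}\label{main}
Let $0\le t<1$ and $\eps>0$. There is $k_0$ such that for every fixed $k\ge k_0$,
\[
\p\bigl(|E_{N,k}(t)-\cE(t)|>\eps\bigr)\le Ke^{-N/K}
\]
for all $N\ge1$, with $K$ independent of $N$. The same holds for $\bar E_{N,k}(t)$.
\end{Theorem}

Thus it is optimal to take a true ground state of the retained disorder at some radius $\sqrt{uN}$ and to reach $S_N$ from there by local steps. Above $\cE(t)$, chaos affects every choice of configurations, and not only the maximizers.

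\begin{Corollary}\label{jump}
Let $0\le t<1$ and $\eps>0$. There are $k$, $K$ and $\delta>0$ such that the following holds with probability at least $1-Ke^{-N/K}$. If a map $\s:\mathbb S^{k-1}\to S_N$ satisfies $H_N(g_\theta,\s(\theta))\ge N(\cE(t)+\eps)$ for all $\theta$, then there are arbitrarily close pairs $\theta,\theta'$ with $R(\s(\theta),\s(\theta'))\le1-\delta$.
\end{Corollary}

The next theorem says exactly when avoiding chaos has a price, and shows that the price undergoes a phase transition.

\begin{Theorem}\label{shape}
The function $\cE$ is continuous and nondecreasing on $[0,1]$, with $\cE(0)=\ALG$ and $\cE(1)=\GS$. If $\ALG<\GS$, there is $t_c\in(0,1)$ such that $\cE=\ALG$ on $[0,t_c]$ and $\cE$ is strictly increasing on $[t_c,1]$. In this case there is also $K$ such that
\[
(1-t)/K\le\GS-\cE(t)\le K(1-t),\qquad 0\le t\le 1.
\]
\end{Theorem}

So if $\ALG=\GS$, near-ground states can be followed continuously in spite of chaos. Otherwise, as for the pure $p$-spin model with $p\ge3$ and $h=0$, every $t<1$ has an extensive cost. The proof also shows that, before the transition, a positive maximizer in \eqref{E} solves $\kappa u=h^2+t\xi'(u)$ with $\kappa=(h^2+\xi'(q_*))/q_*$. This has the form of the equation for the chaotic overlap in \cite{CHHS,CS}.

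Finally, we pass from a whole family of systems to one typical system. Let $g=\sqrt t\,g^0+\sqrt{1-t}\,g^1$. By an \emph{algorithm} we mean a measurable map $\mathcal A:\R^M\times\R^M\to B_N$ that is continuous in its second variable. It receives $(g^0,g)$, where $g^0$ is a noisy preview of the disorder that may be processed in any way. We call it $\tau$-Lipschitz if it is so in the second variable, for Euclidean norms and for every $g^0$.

\begin{Theorem}\label{alg}
Let $0\le t<1$ and $\eps>0$.
\begin{itemize}
\item[(i)] There is $K$ such that for all $N$, all algorithms $\mathcal A$ and all $\rho\ge K\sqrt{\log N}$,
\[
\p\Bigl(\min_{|g'-g|\le\rho}H_N\bigl(g',\mathcal A(g^0,g')\bigr)>N(\cE(t)+\eps)\Bigr)\le Ke^{-N/K}+e^{-\rho^2/8}.
\]
\item[(ii)] If $\mathcal A_N$ is $\tau_N$-Lipschitz with $\tau_N=o(\sqrt{N/\log N})$, then
\[
\p\bigl(H_N(g,\mathcal A_N(g^0,g))\ge N(\cE(t)+\eps)\bigr)\to0.
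\]
\item[(iii)] There are $\tau<\infty$ and $\tau$-Lipschitz algorithms $\mathcal A_N$ with
\[
\p\bigl(H_N(g,\mathcal A_N(g^0,g))\ge N(\cE(t)-\eps)\bigr)\to1.
\]
\end{itemize}
\end{Theorem}

The perturbation in (i) has a total size comparable to the largest single coupling. Together with Theorem \ref{shape}, parts (ii) and (iii) show that, when $\ALG<\GS$, a preview helps Lipschitz algorithms precisely if $t>t_c$. For $t=0$ and bounded $\tau_N$ they give the threshold of \cite{HS1,HS2}. We make no claim about running time, since the algorithm in (iii) uses a ground state of the preview. We also do not determine the limit of $E_{N,k}(t)$ for a given small $k$.

The rest of the paper has two parts. Section 2 proves a family of upper bounds on $\bar E_{N,k}(t)$, indexed by the solutions of a differential inequality. Section 3 optimizes these bounds, constructs a selection that matches them, and deduces the theorems.

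\section{A Morse-theoretic bound}

Fix $0\le t<1$. We write ``whp'' for ``with probability tending to one as $N\to\infty$'', all other parameters being fixed. This section is devoted to the following bound, in which $\psi$ plays the role of the order parameter.

\begin{Proposition}\label{bound}
Let $\psi$ be a smooth function on a neighborhood of
\[
\mathcal R=\{(q,z):0\le q\le1,\ t\xi'(q)\le z\le\xi'(q)\}
\]
such that
\begin{equation}\label{eik}
\partial_z\psi>0\quad\text{and}\quad 4\,\partial_q\psi\,\partial_z\psi\ge1\quad\text{on }\mathcal R.
\end{equation}
For every $\eps>0$ there is $k_0$ such that for each $k\ge k_0$, whp,
\[
\bar E_{N,k}(t)\le\psi(1,\xi'(1))+\max_{0\le q\le1}\bigl(\GS_t(q)-\psi(q,t\xi'(q))\bigr)+3\eps .
\]
\end{Proposition}

We will subtract $\psi$ from the Hamiltonian and show that the difference is concave, jointly in the configuration and the perturbation, in all but a bounded number of directions. Morse theory then provides a substitute for Jensen's inequality.

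It is convenient to work in the unit ball. Let $Y_g(x)=N^{-1}X_N(g,\sqrt Nx)$, and let $\|f\|$ be the largest operator norm of $\nabla^if(x)$ over $0\le i\le3$ and $|x|\le2$. The operator norm of a tensor is at most its Euclidean norm, and for a Gaussian tensor of fixed order it is $O(\sqrt N)$ by the usual net argument. Hence there is $K_0=K_0(\xi)$ such that
\begin{equation}\label{norm}
\|Y_g\|\le K_0|g|/\sqrt N\ \text{ for all }g,\qquad \p(\|Y_{g^0}\|>K_0)\le e^{-N}.
\end{equation}
Write $Y^\phi=\sum_{j=1}^k\phi_jY_{g^j}$. By linearity and a $1/2$-net of $\mathbb S^{k-1}$, whp
\begin{equation}\label{good}
\|Y_{g^0}\|\le K_0\quad\text{and}\quad\|Y^\phi\|\le2K_0|\phi|\ \text{ for all }\phi\in\R^k.
\end{equation}
It also follows from \eqref{norm} that $\GS_t(u)$ is Lipschitz in $(\sqrt t,\sqrt u)$, and that the convergence defining it is uniform in $u$.

In this section $\theta$ absorbs the factor $\sqrt{1-t}$ and ranges over a ball. Set
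\begin{gather*}
D=\{(\theta,x)\in\R^k\times\R^N:|\theta|^2\le1-t,\ |x|\le1\},\\
F(\theta,x)=\frac h{\sqrt N}\sum_ix_i+\sqrt t\,Y_{g^0}(x)+Y^\theta(x).
\end{gather*}
At a point $(\theta,x)\in D$, let
\[
a=(t+|\theta|^2)\,\xi''(|x|^2),\qquad b=\xi'(|x|^2),\qquad T=\{(\phi,y):\phi\perp\theta,\ y\perp x\}.
\]
Note that $a,b\le\xi''(1)$ and that $T$ has codimension at most two.

The first lemma rests on the fact that pushing $r$ eigenvalues out of the bulk costs order $rN$, which also underlies the count of critical points of given index in \cite{ABC}.

\begin{Lemma}\label{index}
Let $\eps>0$ and let $I\subset(0,\infty)$ be a compact interval. There is $r=r(\xi,\eps,I)$ such that for each $k$ the following holds whp. For all $(\theta,x)\in D$ and $\ell\in I$, there is a subspace of $\R^k\times\R^N$ of codimension at most $r$ whose vectors $w=(\phi,y)$ satisfy
\[
Q(w):=\nabla^2F(\theta,x)[w,w]-\frac{|y|^2}\ell-\ell\bigl(a|y|^2+b|\phi|^2\bigr)\le\eps|w|^2 .
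\]
\end{Lemma}

\begin{proof}
We have
\begin{equation}\label{hess}
\nabla^2F(\theta,x)[w,w]=\nabla^2\bigl(\sqrt t\,Y_{g^0}+Y^\theta\bigr)(x)[y,y]+2\nabla Y^\phi(x)\cdot y .
\end{equation}
First fix $(\theta,x,\ell)$. Differentiating the covariance shows that on $T$ this form equals $Z(\phi,y)=y^{\top}Wy+2y^{\top}J\phi$. Here $W$ is a GOE matrix with off-diagonal variance $a/N$, and $J$ has i.i.d.\ Gaussian entries of variance $b/N$. They are independent because $\phi\perp\theta$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$ on $T$.

For fixed $\phi$ and $|y|=|y'|=\rho$,
\begin{align*}
\e\bigl(Z(\phi,y)-Z(\phi,y')\bigr)^2&=\frac4N\Bigl(a\bigl(\rho^4-(y\cdot y')^2\bigr)+b|\phi|^2|y-y'|^2\Bigr)\\
&\le\frac4N\bigl(a\rho^2+b|\phi|^2\bigr)|y-y'|^2 .
\end{align*}
The Sudakov--Fernique inequality, applied with a linear process, gives
\[
\e\max_{|y|=\rho}Z(\phi,y)\le2\rho\sqrt{a\rho^2+b|\phi|^2}\le\frac{\rho^2}\ell+\ell\bigl(a\rho^2+b|\phi|^2\bigr).
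\]
So the function $(\phi,\rho)\mapsto\max_{|y|=\rho}Q(\phi,y)$ has nonpositive mean at each point with $|\phi|^2+\rho^2=1$. Its values have variance $O(1/N)$, and its Lipschitz constant has bounded mean since $\e\|W\|_{\rm op}$ and $\e\|J\|_{\rm op}$ are bounded. A finite net in $\R^{k+1}$ now gives $\e\lambda_1\le\eps/4$ for large $N$, uniformly in $(\theta,x,\ell)$.

The sum $\lambda_1+\dots+\lambda_m$ is the maximum of $\operatorname{tr}(\Pi Q)$ over orthogonal projections $\Pi$ of rank $m$ in $T$. It is therefore $\sqrt{2\xi''(1)m/N}$-Lipschitz in the standard Gaussian variables defining $W$ and $J$. Its mean is at most $m\eps/4$, so Gaussian concentration yields
\begin{equation}\label{out}
\p(\lambda_m\ge\eps/2)\le\exp\Bigl(-\frac{m\eps^2N}{64\,\xi''(1)}\Bigr).
\end{equation}

On the event \eqref{good}, formula \eqref{hess} shows that the matrix of $Q$ on the full space is Lipschitz in $(\theta,x,\ell)$ for the operator norm, with a constant $C=C(\xi,I)$ that does not depend on $k$. Take a net of $D\times I$ with mesh $\eps/(2C)$. It has at most $e^{C'(N+k)}$ points, where $C'=C'(\xi,\eps,I)$. Choose $m$ with $m\eps^2>128\,\xi''(1)C'$. By \eqref{out}, whp every point of the net has a subspace of codimension at most $m+1$ on which $Q\le\eps|w|^2/2$. Any other point may use the subspace of a nearest net point. Thus $r=m+1$ works.
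\end{proof}

The second lemma is deterministic. Its proof is modeled on the Andreotti--Frankel proof of the Lefschetz theorem; see \cite[\S7]{Mil}. Let $\Theta=\{\theta\in\R^k:|\theta|^2=1-t\}$.

\begin{Lemma}\label{morse}
Let $G$ be smooth near $D$. Assume that at each point of $D$ its Hessian is negative definite on a subspace of codimension at most $r$, and that $k\ge r+2$. Then every continuous map $x(\cdot)$ from $\Theta$ to the unit ball satisfies
\[
\min_{\theta\in\Theta}G(\theta,x(\theta))\le\max_{|x|\le1}G(0,x).
\]
\end{Lemma}

\begin{proof}
Suppose that some $c$ lies strictly between the two sides, with the left side larger. For small $\eta>0$, the map $f(\theta)=(1-\eta)(\theta,x(\theta))$ takes values in the interior of $D$ and satisfies $G\circ f>c$. On this interior consider
\[
\tilde G=G+\eta'\log(1-t-|\theta|^2)+\eta'\log(1-|x|^2)+\beta\cdot(\theta,x).
\]
The logarithms are concave and nonpositive. For small $\eta'>0$ and small $\beta$, we still have $\tilde G\circ f>c$ and $\tilde G(0,\cdot)<c$. By Sard's theorem we may choose $\beta$ so that $\tilde G$ is a Morse function, and then move $c$ slightly to make it a regular value.

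The function $-\tilde G$ has compact sublevel sets, and all its critical points have index at most $r$. Such a sublevel set has the homotopy type of a CW complex with one cell of dimension $i$ for each critical point of index $i$ in it \cite[Theorem 3.5 and the remark after it]{Mil}. Hence $\Omega=\{\tilde G\ge c\}$ has zero homology in degree $k-1>r$.

On the other hand, $\Omega$ does not meet $\{\theta=0\}$. So $\pi(\theta,x)=\sqrt{1-t}\,\theta/|\theta|$ is continuous on $\Omega$, and $\pi\circ f$ is the identity of $\Theta$. This is impossible, because the homology of $\Theta$ in degree $k-1$ is $\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bound}]
Put $q=|x|^2$ and $z=(t+|\theta|^2)\xi'(q)$, so that $(q,z)\in\mathcal R$ on $D$. Define
\[
G(\theta,x)=F(\theta,x)-\psi(q,z)-\eps\bigl(|\theta|^2+|x|^2\bigr).
\]
If we move from $(\theta,x)$ by $\eta w$ with $w=(\phi,y)\in T$, then $q$ increases by $\eta^2|y|^2$ and $z$ by $\eta^2(a|y|^2+b|\phi|^2)+O(\eta^4)$. With $\ell=2\partial_z\psi(q,z)$, the second derivative of $\psi(q,z)$ in the direction $w$ is thus
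\[
2\partial_q\psi\,|y|^2+2\partial_z\psi\,\bigl(a|y|^2+b|\phi|^2\bigr)\ge\frac{|y|^2}\ell+\ell\bigl(a|y|^2+b|\phi|^2\bigr),
\]
by \eqref{eik}. Apply Lemma \ref{index} with an interval $I$ containing $2\partial_z\psi(\mathcal R)$. Then whp, at every point of $D$, we have $\nabla^2G[w,w]\le-\eps|w|^2$ on a subspace of codimension at most $r+2$. As $r$ does not depend on $k$, Lemma \ref{morse} applies for $k\ge r+4$.

By \eqref{eik}, $\psi(q,\xi'(q))$ increases with $q$. So $F\le G+\psi(1,\xi'(1))+2\eps$ when $\theta\in\Theta$. Finally, whp,
\[
\max_{|x|\le1}G(0,x)\le\max_q\bigl(\GS_t(q)-\psi(q,t\xi'(q))\bigr)+\eps .
\]
Combining these two bounds with Lemma \ref{morse} proves the proposition.
\end{proof}

\section{Proofs of main results}

We begin with two dual descriptions of $A_t(u)$. One is used to choose $\psi$ and the other to construct a selection. Call a function \emph{admissible} if it is positive, continuous and nonincreasing.

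\begin{Proposition}\label{dual}
The function $A_t(u)$ is continuous on $[0,1]^2$, and
\begin{equation}\label{Adual}
A_t(u)=\inf_{L\text{ admissible}}\frac12\Bigl((1-t)\xi'(u)L(u)+\int_u^1\Bigl(\frac1L+\xi''L\Bigr)dq\Bigr).
\end{equation}
If $0<u<1$, there is a nondecreasing Lipschitz function $s$ on $[u,1]$ with $s(u)=t$, $s(1)=1$ and $\int_u^1\sqrt{(s\xi')'}\,dq=A_t(u)$.
\end{Proposition}

\begin{proof}
If $\xi$ is quadratic, then $v_t(u)=1$. Otherwise $q\mapsto(q-u)\xi''(q)-\xi'(q)$ is strictly increasing on $[u,1]$. In both cases $v_t(u)$, and hence $A_t(u)$, is continuous.

Let $s$ be nondecreasing and Lipschitz on $[u,u']$ with $s(u)=t$ and $s(u')=t'$, and put $z=s\xi'$. For admissible $L$,
\begin{align}
2\int_u^{u'}\sqrt{z'}\,dq&\le\int_u^{u'}\Bigl(\frac1L+Lz'\Bigr)dq\notag\\
&\le(t'-t)\xi'(u)L(u)+\int_u^{u'}\Bigl(\frac1L+t'\xi''L\Bigr)dq.\label{weak}
\end{align}
The second step is an integration by parts of $L\,(z-t'\xi')'$, using $z\le t'\xi'$ and $dL\le0$.

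Suppose that $0<u<1$ and $t<1$. Then $v>u$, and
\begin{equation}\label{kappa}
\kappa:=\frac{\xi'(v)-t\xi'(u)}{v-u}\ge\xi''(v),\quad\text{with equality if }v<1.
\end{equation}
Let $z(q)=t\xi'(u)+\kappa(q-u)$ on $[u,v]$ and $z=\xi'$ on $[v,1]$. On $[u,v]$ we have $z'\ge\xi''$, hence $z\le\xi'$ and $z'\xi'\ge z\xi''$. So $s=z/\xi'$ is nondecreasing, and $\int_u^1\sqrt{z'}=A_t(u)$. The function $L=(z')^{-1/2}$ is admissible by \eqref{kappa}, and it gives the value $A_t(u)$ in \eqref{Adual}. By \eqref{weak} with $t'=u'=1$, no admissible function gives less.

If $t=1$ or $u=0$, then $A_t(u)=\int_u^1\sqrt{\xi''}$. In these cases \eqref{Adual} follows by taking $L=(\xi''+\eta)^{-1/2}$ with $\eta\downarrow0$, and for $t=1$ we take $s\equiv1$. If $u=1$, both sides of \eqref{Adual} vanish.
\end{proof}

The next construction is the Hessian ascent of Subag \cite{Sub}, combined with the gradual revealing of the disorder proposed by Huang and Sellke \cite[(1.9)]{HS2}, to whom the functional $\int\sqrt{(s\xi')'}$ is due. We start it from a ground state of $g^0$ and use a version of the step that depends continuously on the data.

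\begin{Proposition}\label{ascent}
Let $0\le t<1$ and $\eps>0$. There are $n$, a unit vector $\omega\in\R^n$ and a constant $C$, all independent of $N$, and measurable maps $\mathsf x(g^0;c_0,\dots,c_{n-1})$ from $(\R^M)^{n+1}$ to the unit ball with the following properties.
\begin{itemize}
\item[(a)] If $g^0,c_0,\dots,c_{n-1}$ are independent standard Gaussian vectors, then $|\mathsf x|\to1$ in probability and, whp,
\[
H_N\Bigl(\sqrt t\,g^0+\sqrt{1-t}\sum_j\omega_jc_j,\ \sqrt N\mathsf x\Bigr)\ge N(\cE(t)-\eps).
\]
\item[(b)] If $\|Y_{g^0}\|\le K_0$ and $\|Y_{c_j}\|,\|Y_{c_j'}\|\le2K_0$ for all $j$, then
\[
|\mathsf x(g^0;c)-\mathsf x(g^0;c')|\le C\max_j\|Y_{c_j}-Y_{c_j'}\|.
\]
\end{itemize}
\end{Proposition}

\begin{proof}
By Proposition \ref{dual} we can find $u\in(0,1)$ and $s\in C^1([u,1])$ with $s'>0$, $s(u)=t$, $s(1)=1$ and
\begin{equation}\label{choice}
\GS_t(u)+\int_u^1\sqrt{(s\xi')'}\,dq\ge\cE(t)-\eps/2 .
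\end{equation}
Indeed, the derivative of the optimal $s$ can be approximated in $L^1$ by positive continuous functions with the same integral. Let $\Delta=(1-u)/n$, $q_j=u+j\Delta$ and $s_j=s(q_j)$, and set
\begin{gather*}
a_j=s_j\xi''(q_j),\qquad b_j=(s_{j+1}-s_j)\xi'(q_j)>0,\\
\ell_j=(a_j+b_j/\Delta)^{-1/2},\qquad\mu_j=1/\ell_j+a_j\ell_j .
\end{gather*}
Let $\varrho_a$ be the semicircle law on $[-2\sqrt a,2\sqrt a]$, with $\varrho_0=\delta_0$. Since $a_j\ell_j^2<1$, we have $\mu_j>2\sqrt{a_j}$. Choose $f_j\in C_c^\infty(\R)$ equal to $(\mu_j-\lambda)^{-1}$ on the support of $\varrho_{a_j}$. The Stieltjes transform of $\varrho_{a_j}$ and its derivative give $\int f_j\,d\varrho_{a_j}=\ell_j$ and $\int f_j^2\,d\varrho_{a_j}=(\ell_j^{-2}-a_j)^{-1}$. Using $\lambda f_j=\mu_jf_j-1$ on the support, we obtain
\begin{equation}\label{step}
b_j\int f_j^2\,d\varrho_{a_j}=\Delta,\qquad b_j\int\Bigl(f_j+\frac\lambda2f_j^2\Bigr)d\varrho_{a_j}=\sqrt{\Delta(a_j\Delta+b_j)} .
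\end{equation}

Put $\omega_j=\sqrt{(s_{j+1}-s_j)/(1-t)}$ and $Z_j=\sqrt{s_{j+1}-s_j}\,Y_{c_j}$. Let $F_0=F(0,\cdot)$ and $F_{j+1}=F_j+Z_j$, so that $F_n$ is the rescaled Hamiltonian in (a). Let $x_0$ be a measurably chosen maximizer of $F_0$ on $|x|^2=u$. Define
\[
W_j=\nabla^2F_j(x_j),\qquad\zeta_j=\nabla Z_j(x_j),\qquad y_j=f_j(W_j)\zeta_j,
\]
and let $x_{j+1}$ be the projection of $x_j+y_j$ onto the unit ball. We take $\mathsf x=x_n$.

The Fourier inversion formula shows that each $f_j$ is Lipschitz for the operator norm on symmetric matrices, uniformly in the dimension. The point $x_0$ depends only on $g^0$. So (b) follows by induction on $j$.

To prove (a), we first note, as in \cite{Sub}, that for $f\in C_c^\infty(\R)$,
\begin{equation}\label{semi}
\sup_{|x|\le1}\Bigl|\frac1N\operatorname{tr}f\bigl(\nabla^2F_j(x)\bigr)-\int f\,d\varrho_{s_j\xi''(|x|^2)}\Bigr|\to0\quad\text{in probability.}
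\end{equation}
For fixed $x$, the Hessian is a GOE matrix up to a perturbation of rank two, so the mean of the normalized trace converges, uniformly in $x$. This trace is $O(1/N)$-Lipschitz in the couplings, so a deviation of fixed size has probability $e^{-\Omega(N^2)}$. By \eqref{norm} it is whp $O(1)$-Lipschitz in $x$, and a net of the ball gives \eqref{semi}.

Write $\approx$ for equality up to an error that tends to zero in probability. Assume that $|x_j|^2\approx q_j$, which is true for $j=0$. The field $Z_j$ is independent of $(F_j,x_j)$. Given these, $\zeta_j$ is centered Gaussian with covariance
\[
\frac{s_{j+1}-s_j}N\Bigl(\xi'(|x_j|^2)I+\xi''(|x_j|^2)x_jx_j^{\top}\Bigr).
\]
Hence $Z_j(x_j)$, $y_j\cdot x_j$ and $y_j\cdot\nabla F_j(x_j)$ are all $\approx0$. Moreover, $\zeta_j^{\top}f(W_j)\zeta_j\approx b_j\int f\,d\varrho_{a_j}$ for $f\in C_c^\infty(\R)$, by \eqref{semi}. By \eqref{step},
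\[
|y_j|^2\approx\Delta,\qquad\zeta_j\cdot y_j+\tfrac12y_j^{\top}W_jy_j\approx\sqrt{\Delta(a_j\Delta+b_j)} .
\]
It follows that the projection moves $x_j+y_j$ by $\approx0$, and that $|x_{j+1}|^2\approx q_{j+1}$.

The random part of $F_j$ has the law of $\sqrt{s_j}\,Y_{g^0}$. So whp $\|F_j\|\le K_0+2|h|$ and $\|Z_j\|\le K_0\sqrt{\Delta\max s'}$. Expand $F_j$ to second order and $Z_j$ to first order at $x_j$. This gives, whp,
\[
F_{j+1}(x_{j+1})-F_j(x_j)\ge\sqrt{\Delta(a_j\Delta+b_j)}-C'\Delta^{3/2},
\]
with $C'$ independent of $n$. The main terms form a Riemann sum for the integral in \eqref{choice}, and the errors add up to at most $C'\sqrt\Delta$. Since $F_0(x_0)\approx\GS_t(u)$, (a) holds for large $n$.
\end{proof}

To apply this proposition, we split a standard Gaussian vector $g^i$ using independent standard Gaussian vectors $\tilde c_0^{\,i},\dots,\tilde c_{n-1}^{\,i}$:
\begin{equation}\label{split}
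c_j^i=\omega_jg^i+\tilde c_j^{\,i}-\omega_j\sum_l\omega_l\tilde c_l^{\,i}.
\end{equation}
The $c_j^i$ are independent standard Gaussian vectors, and $\sum_j\omega_jc_j^i=g^i$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} For each $u\in[0,1]$, take $L_u$ within $\eps$ of the infimum in \eqref{Adual}. Extend it to $[0,u]$ by a constant. Replacing it by a Bernstein polynomial, we may assume that it is smooth, positive and nonincreasing on $[0,1]$. Define
\[
\psi_u(q,z)=\frac12L_u(q)\bigl(z-\xi'(q)\bigr)+\frac12\int_0^q\Bigl(\frac1{L_u}+\xi''L_u\Bigr)+C_u,
\]
with $C_u$ chosen so that $\psi_u(u,t\xi'(u))=\GS_t(u)+\eps$. On $\mathcal R$,
\begin{equation}\label{der}
2\partial_z\psi_u=L_u,\qquad2\partial_q\psi_u=\frac1{L_u}+L_u'\,(z-\xi')\ge\frac1{L_u}.
\end{equation}
The difference $\psi_u(1,\xi'(1))-\psi_u(u,t\xi'(u))$ is the functional in \eqref{Adual} at $L_u$. Therefore $\psi_u(1,\xi'(1))\le\cE(t)+2\eps$.

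By continuity, $\psi_u(q,t\xi'(q))>\GS_t(q)$ for all $q$ in a neighborhood of $u$. Let the neighborhoods of $u_1,\dots,u_m$ cover $[0,1]$, and set
\[
\psi=\frac1\beta\log\sum_{i\le m}e^{\beta\psi_{u_i}},\qquad\beta>\frac{\log m}\eps .
\]
At each point, $\nabla\psi$ is a convex combination of the $\nabla\psi_{u_i}$. So \eqref{der} and the Cauchy--Schwarz inequality give \eqref{eik}. Also $\psi(q,t\xi'(q))\ge\GS_t(q)$ for all $q$, and $\psi(1,\xi'(1))\le\cE(t)+3\eps$. By Proposition \ref{bound}, $\bar E_{N,k}(t)\le\cE(t)+6\eps$ whp, for every large $k$.

\emph{Lower bound.} Fix any $k$ and split $g^1,\dots,g^k$ as in \eqref{split}. For $\theta\in\mathbb S^{k-1}$, let $c_j(\theta)=\sum_i\theta_ic_j^i$ and $\mathsf x(\theta)=\mathsf x(g^0;c(\theta))$. Proposition \ref{ascent}(a) applies at each fixed $\theta$, and the Hamiltonian appearing there is $H_N(g_\theta,\cdot)$.

Apply \eqref{good} to $c_j^1,\dots,c_j^k$ for each $j$, and use Proposition \ref{ascent}(b). Whp, both $\mathsf x(\theta)$ and $N^{-1}H_N(g_\theta,\sqrt N\mathsf x(\theta))$ are Lipschitz in $\theta$, with constants independent of $N$. A finite net of $\mathbb S^{k-1}$ therefore shows that $|\mathsf x(\theta)|\to1$ uniformly in probability, and that whp the energy is at least $\cE(t)-2\eps$ for all $\theta$. The map $\s(\theta)=\sqrt N\mathsf x(\theta)/|\mathsf x(\theta)|$ then gives $E_{N,k}(t)\ge\cE(t)-3\eps$ whp.

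\emph{Exponential estimate.} We have $E_{N,k}\le\bar E_{N,k}$, so both medians are within $6\eps$ of $\cE(t)$ for large $N$. Since
\begin{equation}\label{lip}
|X_N(g,\s)|\le|g|\sqrt{N\xi(1)}\quad\text{for }\s\in B_N,
\end{equation}
both variables are $\sqrt{\xi(1)/N}$-Lipschitz in $(g^0,\dots,g^k)$. As $\eps$ was arbitrary, Gaussian concentration finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{jump}]
Take $k$ from Theorem \ref{main} with $\eps/2$. Work on the event that $\bar E_{N,k}(t)\le\cE(t)+\eps/2$ and \eqref{good} holds, whose complement is exponentially unlikely. If the conclusion fails, there is $\eta>0$ such that $|\s(\theta)-\s(\theta')|\le\sqrt{2\delta N}$ whenever $|\theta-\theta'|<\eta$.

Take a partition of unity $(\chi_i)$ subordinate to finitely many balls with radius $\eta$ and centers $\theta^i\in\mathbb S^{k-1}$. The map $\sum_i\chi_i(\theta)\s(\theta^i)$ is continuous, takes values in $B_N$, and stays within $\sqrt{2\delta N}$ of $\s(\theta)$. By \eqref{good}, its energy is at least $\cE(t)+\eps-(3K_0+|h|)\sqrt{2\delta}$ for all $\theta$. This is a contradiction for small $\delta$.
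\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
Continuity of $\cE$ follows from that of $\GS_t(u)$ and $A_t(u)$. For admissible $L$ on $[0,1]$, write
\begin{align*}
\mathcal Q(L)&=\frac12\Bigl(h^2L(0)+\int_0^1\Bigl(\frac1L+\xi''L\Bigr)dq\Bigr),\\
d_L(u)&=\frac12\int_0^u\xi''(q)\bigl(L(q)-L(u)\bigr)dq\ge0 .
\end{align*}
If $L$ is concave on $[0,u]$, adding \eqref{CS} and \eqref{Adual} gives
\begin{equation}\label{cost}
\GS_t(u)+A_t(u)\le\mathcal Q(L)-(1-t)\,d_L(u).
\end{equation}
The last term is the counterpart of the free energy cost in \cite{CHHS}. With $L$ the minimizer for $\GS$, \eqref{cost} gives $\cE\le\GS$. Taking $u=1$ in \eqref{E} then gives $\cE(1)=\GS$.

\emph{Step 1: $\cE(0)\ge\ALG$, and $\cE(t)\le\ALG$ for all small $t\ge0$.}
If $h=0$, then $\ALG=\int_0^1\sqrt{\xi''}=A_t(0)$. For $u>0$, put $m=\xi'(u)/\sqrt{\xi''(u)}$ and note that $m\le\int_0^u\sqrt{\xi''}$. Constant functions in \eqref{CS}, together with $u\xi''(u)\le(P-1)\xi'(u)$, give
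\[
\GS_t(u)\le\sqrt{tu\xi'(u)}\le\sqrt{t(P-1)}\,m .
\]
The choice $L=(\xi'')^{-1/2}$ in \eqref{Adual} gives $A_t(u)\le m/2+\int_u^1\sqrt{\xi''}$. Hence $\cE(t)=\ALG$ for $t\le1/(4(P-1))$.

If $h\ne0$, then $q_*>0$. Let $\kappa_*=(h^2+\xi'(q_*))/q_*$ and $u_0=h^2/\kappa_*<q_*$. We have $\GS_0(u)=|h|\sqrt u$ and $v_0(u_0)=q_*$, so $\GS_0(u_0)+A_0(u_0)=\ALG$. Let $L_*$ equal $\kappa_*^{-1/2}$ on $[0,q_*]$ and $(\xi'')^{-1/2}$ on $(q_*,1]$. It is admissible, and $\mathcal Q(L_*)=\ALG$.

For $u\le q_*$, \eqref{cost} gives $\GS_t(u)+A_t(u)\le\ALG$ for all $t$. For $u\ge q_*$ we have $u\neq u_0$, and so
\[
2\GS_0(u)<h^2L_*(0)+\frac u{L_*(0)}\le h^2L_*(0)+\int_0^u\frac{dq}{L_*}.
\]
Together with \eqref{Adual}, this gives $\GS_0(u)+A_0(u)<\ALG$ on $[q_*,1]$. By compactness, the strict inequality persists for small $t$.

\emph{Step 2: if $t<t'$, then $\cE(t)\le\cE(t')$, and equality implies $\cE(t)\le\ALG$.}
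Let $u$ be a maximizer for $\cE(t)$. We have $u<1$, because near $1$ the function $A_t(u)$ is at least $\sqrt{(1-u)(1-t)\xi'(1)}$ while $\GS_t$ is Lipschitz. If $u=0$, then $\cE(t)=\int_0^1\sqrt{\xi''}$, which is at most both $\cE(t')$ and $\cE(0)=\ALG$.

So let $0<u<1$, and take $v,\kappa,z,s$ from the proof of Proposition \ref{dual}. Choose $u'\in(u,v]$ with $s(u')=t'$, and let $L$ be the minimizer for $\GS_{t'}(u')$. Use $L$ on $[0,u]$ in \eqref{CS} and on $[u,u']$ in \eqref{weak}. This gives
\begin{equation}\label{mono}
\GS_t(u)+(u'-u)\sqrt\kappa\le\GS_{t'}(u')-(t'-t)\,d_L(u).
\end{equation}
Also $\int_{u'}^1\sqrt{z'}\le A_{t'}(u')$, by \eqref{weak} and \eqref{Adual}. Adding the two inequalities yields $\cE(t)\le\cE(t')$.

If equality holds, then $d_L(u)=0$ and each inequality used for \eqref{mono} is an equality. Thus $L$ is constant on $[0,u]$, it equals $\kappa^{-1/2}$ on $[u,u']$, and its restriction to $[0,u]$ attains $\GS_t(u)$. Optimality among constants gives
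\[
\kappa u=h^2+t\xi'(u),\qquad\GS_t(u)=u\sqrt\kappa .
\]
By \eqref{kappa}, $\kappa v=h^2+\xi'(v)\ge v\xi''(v)$, with equality if $v<1$. When $v<1$, $\xi$ is not quadratic, so $q\xi''(q)-\xi'(q)$ is strictly increasing. In either case $v=q_*$, and
\[
\cE(t)=v\sqrt\kappa+\int_v^1\sqrt{\xi''}\,dq=\ALG .
\]
Steps 1 and 2 prove everything except the last bound of the theorem, with $t_c=\max\{t:\cE(t)=\ALG\}$.

\emph{Step 3: the cost is linear.}
Assume $\ALG<\GS$. The upper bound holds because $\cE(t)\ge\GS_t(1)$ and $\GS_t(1)$ is Lipschitz in $\sqrt t$. Let $L$ be the minimizer for $\GS$. We know that $\cE<\GS$ on $[0,1)$. So if the lower bound fails, \eqref{cost} provides $t_m\to1$ and maximizers $u_m\to u$ with $d_L(u_m)\to0$. Then $L$ is constant on $[0,u]$, and \eqref{cost} is an equality at $(1,u)$. There are three cases.

If $u=0$, then $\GS=\int_0^1\sqrt{\xi''}\le\ALG$.

If $u=1$, the minimizer is constant. By \cite[Proposition 1]{CS}, this happens exactly when $\xi''(1)\le h^2+\xi'(1)$, and then $\GS=\sqrt{h^2+\xi'(1)}=\ALG$. The same result shows that $\ALG<\GS$ excludes quadratic $\xi$.

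If $0<u<1$, equality in \eqref{cost} forces $L=(\xi'')^{-1/2}$ on $[u,1]$ and $L(u)^{-2}=(h^2+\xi'(u))/u$. Hence $u=q_*$ and $\GS=\mathcal Q(L)=\ALG$.

Each case contradicts our assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
(i) We may assume that $N\ge2$. Take $k$ from Theorem \ref{main}. By Markov's inequality, for all $g^0$ outside a set of probability $2Ke^{-N/K}$, the event $\bar E_{N,k}(t)\le\cE(t)+\eps$ has conditional probability at least $1/2$. Fix such a $g^0$. Let $\mathcal B\subset\R^M$ be the closed set of those $c$ for which $g'=\sqrt t\,g^0+\sqrt{1-t}\,c$ satisfies
\[
H_N(g',\mathcal A(g^0,g'))\le N(\cE(t)+\eps).
\]

The map $\theta\mapsto\mathcal A(g^0,g_\theta)$ is continuous. So with probability at least $1/2$, some point $\sum_j\theta_jg^j$ with $\theta\in\mathbb S^{k-1}$ lies in $\mathcal B$. With probability at least $3/4$, we have $\sum_{j=1}^k|g^j|^2\le4kM$. When both events occur, a fixed net of $\mathbb S^{k-1}$ with mesh $(4kM)^{-1/2}$ contains a point $\theta$ for which $\sum_j\theta_jg^j$ is within distance $1$ of $\mathcal B$. The net can be taken to have at most $(6\sqrt{kM})^k$ points, and each of these sums is standard Gaussian. Therefore
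\[
\p\bigl(\operatorname{dist}(g^1,\mathcal B)\le1\bigr)\ge N^{-C}
\]
with $C=C(k,P)$.

The distance to $\mathcal B$ is $1$-Lipschitz. Gaussian concentration first shows that its mean is at most $1+\sqrt{2C\log N}$. It then shows that the distance exceeds $\rho$ with probability at most $e^{-\rho^2/8}$, provided $\rho$ is at least twice the mean. This proves (i).

(ii) Apply (i) with $\eps/2$ and $\rho=K\sqrt{\log N}$. Changing $g$ by at most $\rho$ moves the output by $\tau_N\rho=o(\sqrt N)$. By \eqref{norm} and \eqref{lip}, it changes the energy by $o(N)$, whp.

(iii) Given $(g^0,g)$, recover $g^1$ and split it as in \eqref{split}. Replace each $c_j^1$ by its Euclidean projection onto the closed convex set $\{c:\|Y_c\|\le K_0\}$; whp this changes nothing. Output $\sqrt N\mathsf x(g^0;c^1)$ if $\|Y_{g^0}\|\le K_0$, and $0$ otherwise. By Proposition \ref{ascent}(b) and the first bound in \eqref{norm}, this map is Lipschitz in $g$, with a constant independent of $N$, $g^0$ and the auxiliary vectors. By Proposition \ref{ascent}(a), it reaches $\cE(t)-\eps$ whp. Fubini's theorem allows us to fix the auxiliary vectors for each $N$.
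\end{proof}

\begin{thebibliography}{99}

\bibitem{ABC}
Auffinger, A., Ben Arous, G. and \v Cern\'y, J. (2013) Random matrices and complexity of spin glasses. {\it Comm. Pure Appl. Math.}, {\bf 66}, 165--201.

\bibitem{BFP}
Barrat, A., Franz, S. and Parisi, G. (1997) Temperature evolution and bifurcations of metastable states in mean-field spin glasses, with and without replica symmetry breaking. {\it J. Phys. A}, {\bf 30}, 5593--5612.

\bibitem{Cha}
Chatterjee, S. (2009) Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

\bibitem{Chen}
Chen, W.-K. (2013) Disorder chaos in the Sherrington--Kirkpatrick model with external field. {\it Ann. Probab.}, {\bf 41}, 3345--3391.

\bibitem{CHHS}
Chen, W.-K., Hsieh, H.-W., Hwang, C.-R. and Sheu, Y.-C. (2015) Disorder chaos in the spherical mean-field model. arXiv:1501.02291.

\bibitem{CS}
Chen, W.-K. and Sen, A. (2017) Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\it Comm. Math. Phys.}, {\bf 350}, 129--173. arXiv:1512.08492.

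\bibitem{Eld}
Eldan, R. (2020) A simple approach to chaos for $p$-spin models. {\it J. Stat. Phys.}, {\bf 181}, 1266--1276.

\bibitem{GJ}
Gamarnik, D. and Jagannath, A. (2021) The overlap gap property and approximate message passing algorithms for $p$-spin models. {\it Ann. Probab.}, {\bf 49}, 180--205.

\bibitem{GJW}
Gamarnik, D., Jagannath, A. and Wein, A. S. (2024) Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. {\it SIAM J. Comput.}, {\bf 53}, 1--46.

\bibitem{HS1}
Huang, B. and Sellke, M. (2025) Tight Lipschitz hardness for optimizing mean field spin glasses. {\it Comm. Pure Appl. Math.}, {\bf 78}, 60--119. arXiv:2110.07847.

\bibitem{HS2}
Huang, B. and Sellke, M. (2023) Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172.

\bibitem{Mil}
Milnor, J. (1963) {\it Morse Theory}. Annals of Mathematics Studies, {\bf 51}, Princeton University Press.

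\bibitem{Sub}
Subag, E. (2021) Following the ground states of full-RSB spherical spin glasses. {\it Comm. Pure Appl. Math.}, {\bf 74}, 1021--1044.

\end{thebibliography}
\end{document}
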